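# Known-Input Extraction of Neural Networks of Any Depth from Truncation Faults in Secure Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. recently showed that modular wraparound in privacy-preserving machine learning (PPML) helps a client to extract the model. Their attack cannot handle sigmoid or tanh networks, whose deep neurons never overflow. It also needs crafted inputs and has no end-to-end proof. We study a second kind of wraparound, that of the *secret shares* in the widely used local truncation protocol, and prove that it reveals the whole model to an honest client who only repeats ordinary inputs.

- First, for sigmoid and tanh networks, repeating one arbitrary input reveals the wiring and every weight that leaves a hidden neuron. Any affinely spanning set of inputs reveals the remaining parameters. Depth, widths and skip connections are arbitrary, provided no hidden neuron is a bottleneck for another. The weights are quantized and worst-case. Only the low-order bits of the biases are random.
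- Second, the attack extends to wide ReLU networks of any depth with randomly perturbed weights, under explicit activity conditions.
- Third, if a value of size one is mistruncated with probability $1/\Lambda$, the number of queries grows as $\Lambda^2$. We prove that this dependence is optimal when few inputs are available.

With sufficiently precise arithmetic, the attack is exact and runs in polynomial time whenever the parameters have logarithmically many bits and $1/\Lambda$ is a small enough inverse polynomial.

**Keywords:** Model Extraction, Privacy-Preserving Machine Learning, Probabilistic Truncation, Bounded Activation Function

## 1 Introduction

Secure inference is meant to give a client the prediction of a neural network and nothing else. How well this protects the model depends on what the predictions themselves reveal.

Fefferman [10] proved that a generic tanh network is determined by the function it computes. Carlini et al. [7] treated parameter recovery for ReLU networks as a cryptanalytic problem, and Canales-Martínez et al. [6] removed the exponential search for signs. Later attacks reached deeper networks [16], smooth activations [2] and quantized weights [3]. They rest on heuristic analysis and experiments, and Ito et al. [13] showed that neurons which rarely change state can make hard-label extraction exponentially expensive. Complete polynomial-time guarantees are known for shallow ReLU networks [8,9] and for special deep models, such as input-convex polynomial networks [19].

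Zhang et al. [20] observed that PPML changes the problem. The protocol computes in a finite ring, so very large inputs make neurons overflow, and the resulting jumps expose their weights. This works for smooth unbounded activations and for many expansive networks. Three challenges remain.

**Challenge 1: Bounded Activations.** Behind a sigmoid or tanh layer, no input causes an overflow. The authors of [20] identify this as a limit of their method.

**Challenge 2: Depth.** Cryptanalytic attacks steer each layer through the layers before it. Rank is lost and errors accumulate along the way. The experiments of [20] assume that all earlier layers are known perfectly.

**Challenge 3: Chosen Inputs.** These attacks are analogues of chosen-plaintext attacks. They need adaptively placed queries, and overflow queries can be stopped by a range check.

**Wraparound of Shares.** A fixed-point product has to be truncated. In SecureML [18], each party shifts its own share, and ABY3 [17] and many later systems use variants of this idea (see [12]). Occasionally the shares wrap around the modulus although the secret does not, and the result is wrong by a large amount. This event is well known as a threat to accuracy [12,18,21].

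Its probability, however, is proportional to the magnitude of the secret. The protocol therefore injects a fault into each neuron at a rate that measures the neuron's pre-activation. A fault at $u$ also changes the fault rate of a later neuron $v$, by an amount that measures the weight from $u$ to $v$. The client sees neither where faults occur nor how many there are, so the task is to decode an unlabeled histogram of answers.

*Remark.* Reading a secret from failure rates is the idea behind decryption-failure attacks such as [11]. Fault analysis [4] has been applied to the last layer of a network by an attacker who injects the faults [5], and circuits can be learned by setting chosen wires [1]. MUSE [14] extracts a model by deviating from the protocol. Li et al. [15] use truncation errors to perturb activations that are revealed in shuffled form. Our client injects nothing and sees only final answers. Ayma et al. [3] round to the grid of quantized weights to keep errors from accumulating. We use that idea, and we also use the grid to identify faults.

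### 1.1 Our Contributions

**Extraction with Bounded Activations.** Theorem 1 recovers sigmoid and tanh networks with unknown acyclic wiring. It needs no rank or conditioning hypothesis, and neurons may be saturated. To our knowledge, it is the first proof that an honest client of secure inference can extract networks of unbounded depth with worst-case weights, and it does so without choosing the inputs. The proof has three ingredients.

- *Separation.* Different sets of at most two faults give different answers.
- *A checksum.* The frequency of a double fault is consistent with a quantized weight only if it is attributed to the correct ordered pair of neurons.
- *Fingerprints.* The low-order bits of a bias identify its neuron across inputs.

**Extraction of ReLU Networks.** Theorem 6 treats ReLU, where one fault can start an avalanche of further faults. Always-active neurons cause no difficulty.

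**A Lower Bound.** Theorem 7 shows that the factor $\Lambda^2$ is necessary.

Table 1: Comparison with earlier attacks. The oracles differ, so our results do not subsume the others.

| Work | Activation | Oracle | Inputs | End-to-end proof |
|---|---|---|---|---|
| [6,7,16] | ReLU | plaintext | chosen | no |
| [9] | ReLU | plaintext | chosen | up to three layers |
| [2] | smooth | plaintext | chosen | no |
| [3] | ReLU, ReLU6 | quantized | chosen | no |
| [20] | unbounded | ring, top-1 score | chosen, very large | no |
| **Theorem 1** | sigmoid, tanh | local truncation | **known** | **any depth** |
| **Theorem 6** | ReLU | local truncation | **known** | **any depth**, under activity conditions |

Our results are asymptotic and our exponents are large. We report no experiments and do not claim a practical attack on 64-bit deployments.

## 2 Preliminaries

### 2.1 Basic Definitions and Notations

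**Definition 1.** A *network* is a directed acyclic graph with $d_0$ input nodes and $n\ge2$ neurons. Each neuron is hidden or is an output, and outputs have no outgoing edges. Neuron $v$ has pre-activation
$$z_v=b_v+\sum_u W_{vu}h_u,$$
where $h_u=x_u$ for an input node, $h_u=\sigma(z_u)$ for a hidden neuron, and $W_{vu}=0$ if $u\to v$ is not an edge. The pre-activations of the outputs form the vector $f$.

We write $u\prec v$ if a directed path leads from $u$ to $v\ne u$. The words "before" and "last" refer to a fixed topological order. The *depth* $r$ is the largest number of hidden neurons on a path. For sigmoid and tanh networks, the edges are exactly the nonzero weights. Distances between vectors are in the maximum norm.

**Definition 2.** A network is *bottleneck-free* if every hidden neuron has a path to an output, and still has one after any other single hidden neuron is deleted.

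For example, every fully connected network with nonzero weights and hidden widths at least two is bottleneck-free.

The protocol works in $\mathbb Z_M$, with $M=2^\ell$ and $S$ fractional bits. A pre-activation, including its bias, is accumulated with $2S$ fractional bits. It is therefore defined modulo the *headroom*
$$\Lambda=M/2^{2S},$$
and we represent it in $[-\Lambda/2,\Lambda/2)$.

**Definition 3.** Let $R$ be uniform among the multiples of $2^{-2S}$ in $[0,\Lambda)$, so that $z+R$ and $-R$ are shares of $z$. *Local truncation* [18] returns
$$\operatorname{Trunc}(z)=\lfloor (z+R)\bmod\Lambda\rfloor_S-\lfloor R\rfloor_S,$$
where $\lfloor\cdot\rfloor_S$ rounds down to $S$ fractional bits. A *fault* occurs if $z+R\notin[0,\Lambda)$.

Counting the values of $R$ gives
$$\Pr[\text{fault}]=\frac{|z|}{\Lambda},\qquad \bigl|\operatorname{Trunc}(z)-z+\Lambda\operatorname{sgn}(z)\mathbf 1_{\text{fault}}\bigr|<2^{-S}.\tag{1}$$
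With the values $M=2^{64}$ and $S=26$ used in [20], a pre-activation of size one would fault once in 4096 evaluations.

An *execution* truncates every pre-activation with a fresh mask $R$ and then applies $\sigma$ at hidden neurons. We write $\tilde z_v$ for its pre-activations. Its *answer* is the vector of truncated outputs. ReLU is evaluated exactly. Sigmoid and tanh are evaluated within $2^{-S}$, with values in $[0,1]$ and $[-1,1]$ respectively.

### 2.2 Adversarial Goals and Assumptions

The attacker is given inputs $x_1,\dots,x_m\in[-1,1]^{d_0}$, fixed independently of the random parameters, and sees $N$ answers for each. The goal is to recover the parameters up to a permutation of the hidden neurons and, for sigmoid and tanh, their sign symmetry. We assume the following.

- **Quantization.** Weights and input coordinates are multiples of $2^{-s}$, with $s\ge1$. Put $\Gamma=2^{-2s}\mathbb Z$.
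- **Bounded rows.** For an integer $B\ge1$, we always have $|b_v|+\sum_u|W_{vu}|\le B$.
- **Random low-order bias bits.** The biases are independent. For some $K$ and some power of two $\tau$,
$$\Pr[\operatorname{dist}(b_v-c,\Gamma)\le\tau]\le1/K\quad\text{for all }v\text{ and all }c\in\mathbb R.\tag{2}$$
- **Public formats.** The attacker knows $\sigma,s,B,\tau,S,M$ and $r$, but not the wiring.

For a failure probability $\delta\in(0,1)$, we require
$$K\ge\frac{2^9mn^5B2^s}{\delta},\qquad \Lambda\ge\tau^{-12},\qquad S\ge15r\Bigl(B+\log_2\frac1\tau\Bigr),\qquad N=\Lambda^2\tau^{-20}.\tag{3}$$

For instance, start from arbitrary biases in $\Gamma$ and append $t$ random bits to each. Then (2) holds with $\tau=2^{-2s-t}$ and $K=2^t/3$. Thus $t=s+O(\log(mnB/\delta))$ bits suffice, and $1/\tau$ is polynomial in $m,n,B,2^s$ and $1/\delta$. Short weights with longer biases are also the setting of [3].

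### 2.3 Main Theorem and Extraction Strategy

**Theorem 1.** *Consider any bottleneck-free tanh network under the assumptions above. There is an algorithm, running in time polynomial in $N,m,d_0$ and $\ell$, that achieves the following with probability at least $1-\delta$ over the biases and executions.*

1. *From the answers for $x_1$ alone, it recovers exactly all edges and weights that leave hidden neurons.*
2. *If $x_1,\dots,x_m$ affinely span $\mathbb R^{d_0}$, it recovers all weights exactly and all biases within $\tau^2$. If the biases are multiples of $\tau$, they are recovered exactly.*

*The same holds for sigmoid if (3) holds with $(s+2,\tau/2,K/8,\Lambda/2,S-1)$ in place of $(s,\tau,K,\Lambda,S)$.*

The attack does not peel off layers. It first groups the answers for one input into clusters and counts them (Section 3). It then reads the weights from the counts and links the neurons across inputs (Section 4). Throughout, we put
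$$\gamma=\tau^32^{-6B},\qquad\zeta=\gamma^r\tau^{11},\qquad\eta=\tau^9,\qquad T=\frac{N\eta}{2\Lambda^2}.$$
Until the proof of Theorem 1, $\sigma$ is tanh or ReLU.

## 3 Fault Clusters Search

By (1), a fault drives a tanh neuron to the opposite end of its range, and it switches an active ReLU neuron off.

**Definition 4.** Fix an input $x$ and a set $F$ of hidden neurons. The *ideal run with faults $F$* is the exact real computation in which each $u\in F$ outputs $-\operatorname{sgn}(z_u^F)$ for tanh, or $0$ for ReLU. Here $\operatorname{sgn}0=1$. Its values are denoted by $z^F_v$, $h_v^F$ and $f^F$. We write $z_v^u$ for $z_v^{\{u\}}$, and omit the superscript when $F=\emptyset$.

The set $F$ is *feasible* if $|F|\le2$ and, in the ReLU case, $z_v^F>0$ for all $v\in F$. Its *mass* is $\mu(F)=\prod_{v\in F}|z_v^F|$.

Thus $\mu(\{p\})=|z_p|$, and $\mu(\{p,q\})=|z_p||z_q^p|$ when $p$ comes before $q$.

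An execution has *type $F$* if its faults occur exactly at the feasible set $F$. It is *discarded* if some coordinate of its answer exceeds $2B$ in absolute value. It is *explosive* if some hidden neuron outputs at least $\Lambda/2$, which is impossible for tanh.

**Definition 5.** The biases are *generic for $x$* if, for all hidden $v$ and all hidden $u\ne v$, each of
$$z_v,\quad z_v^u,\quad z_v\pm z_u,\quad b_v\pm b_u,\quad 2b_v$$
is at distance greater than $\tau$ from $\Gamma$.

Apply (2) to the bias of the last neuron whose pre-activation or bias appears in each expression, and apply it twice for $2b_v$. This shows that genericity fails with probability at most $3n^2/K$.

**Theorem 2.** *Suppose the biases are generic for $x$, and $|z_v^F|\le B$ for all neurons $v$ and feasible $F$ (which is automatic for tanh). Then every answer of type $F$ is within $\zeta$ of $f^F$. Moreover, except with probability $\delta/(4m)$, the $N$ executions satisfy the following.*

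1. *For every feasible $F$, the number $N_F$ of executions of type $F$ satisfies $|\Lambda^{|F|}N_F/N-\mu(F)|\le\eta/2$.*
2. *All but at most $T/2$ of the executions without a type are discarded or explosive.*

Worst-case weights could make the effects of faults cancel. The next theorem shows that random biases prevent this.

**Theorem 3.** *For a bottleneck-free tanh network and a fixed input, except with probability $24n^5/K$, we have $\|f^F-f^{F'}\|>\gamma^r$ for all feasible $F\ne F'$.*

**Algorithm 1: Fault Clusters Search**

1. Remove the discarded answers.
2. Call an answer *heavy* if more than $T$ remaining answers lie within $2\zeta$ of it.
3. Group together heavy answers at distance at most $6\zeta$.
4. Give a cluster of size $\pi N$ the *order* $j=0$ if $\pi\ge1/2$, $j=1$ if $\tau/(2\Lambda)\le\pi<1/2$, and $j=2$ otherwise.
5. For each cluster, return its order, the estimate $\hat\mu=\Lambda^j\pi$, and one of its answers.

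**Theorem 4.** *Suppose that the hypotheses and conclusions of Theorem 2 hold, that answers of different types are more than $20\zeta$ apart, and that every explosive answer which is not discarded is more than $20\zeta$ from all other answers. Then the clusters correspond bijectively to the feasible sets. The cluster of $F$ has order $|F|$, its estimate is within $\eta$ of $\mu(F)$, and its answers are within $3\zeta$ of $f^F$.*

The clusters of order one now serve as names for neurons, and they give estimates $\hat z_v$ of $|z_v|$. The clusters of order two are still unlabeled.

## 4 Wiring and Parameter Recovery

### 4.1 Labeling Double Faults

For hidden $v$, let $\varepsilon_v=\operatorname{sgn}z_v$. For outputs, let $\varepsilon_v=1$. Put $W'_{vu}=\varepsilon_v\varepsilon_uW_{vu}$. Let $D(t)=1+\tanh t$ for tanh and $D(t)=t$ for ReLU.

If $\{u\}$ is feasible, a fault at $u$ changes $h_u$ by $-\varepsilon_uD(|z_u|)$. Therefore
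$$\varepsilon_vz_v^u=\varepsilon_vz_v+y_{vu}-W'_{vu}D(|z_u|),\qquad y_{vu}=\varepsilon_v\sum_{u\prec p\prec v}W_{vp}(h_p^u-h_p).\tag{4}$$
The term $y_{vu}$ is the indirect effect of the fault. It vanishes if no neuron lies between $u$ and $v$.

**Definition 6.** A *trial* consists of distinct hidden neurons $u,v$ with $\{u\}$ and $\{v\}$ feasible, a feasible pair $A$, a sign $\alpha$, a multiple $\omega\in[-B,B]$ of $2^{-s}$, and a number $y$. It must be of one of two kinds:

- *blind:* $y=0$ and $\omega\ne0$;
- *informed:* $u\prec v$ and $y=y_{vu}$.

Its *residual* is
$$E=\alpha\mu(A)-|z_u|\bigl(|z_v|+y-\omega D(|z_u|)\bigr).$$
The trial is *correctly labeled* if $A=\{u,v\}$, $u\prec v$ and $\alpha=\operatorname{sgn}(z_vz_v^u)$.

By (4), a correctly labeled trial has
$$E=|z_u|\bigl(y_{vu}-y+(\omega-W'_{vu})D(|z_u|)\bigr).\tag{5}$$
If $y=y_{vu}$ and the biases are generic, this is zero for $\omega=W'_{vu}$ and exceeds $\tau^3$ in absolute value for every other $\omega$. The main point is that a wrong label cannot produce a small residual.

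**Theorem 5.** *Fix any weights and any input. The probability that the biases are generic and that some trial with $|E|\le\tau^5$ is not correctly labeled is at most $72n^4B2^s/K$.*

### 4.2 Single-Input Weight Recovery

The attacker evaluates a residual from the estimated masses, and *accepts* the trial if the result is at most $\tau^5/2$ in absolute value.

**Algorithm 2: Single-Input Recovery for tanh**

1. Run all blind trials, and record $u\to v$ for each accepted one. The transitive closure is $\prec$ on the hidden neurons.
2. Process the hidden pairs $u\prec v$ in increasing order of the number of neurons between them. Estimate
$$y_{vu}=\sum_{u\prec p\prec v}W'_{vp}\bigl(\tanh(\varepsilon_pz_p^u)-\tanh|z_p|\bigr)$$
from earlier pairs, and run the informed trials. The accepted trial gives $W'_{vu}=\omega$ and the estimate $\alpha\hat\mu(A)/\hat z_u$ of $\varepsilon_vz_v^u$.
3. For each output $o$, process the hidden neurons $u$ in reverse topological order. Solve (4) for $W'_{ou}$ using $f_o^u-f_o$, and round to a multiple of $2^{-s}$.

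Every pre-activation used here is measured from its own cluster, and every weight is exact. Hence errors do not grow with the depth.

### 4.3 Input Weight and Bias Recovery

For each input $x$ and each neuron $v$, the attacker can now estimate the *offset*
$$\beta_v(x)=\varepsilon_vz_v-\sum_{u\text{ hidden}}W'_{vu}\tanh|z_u|=\varepsilon_v\bigl(b_v+W_v^{\rm in}x\bigr),$$
where $W_v^{\rm in}$ is the row of weights from the input nodes. Since $W_v^{\rm in}x\in\Gamma$, the offset is congruent to $\pm b_v$ modulo $\Gamma$ for every $x$. This fingerprint matches neurons and their signs across inputs. Differences of matched offsets give exact linear equations for $W_v^{\rm in}$.

*Remark.* Suppose the biases are multiples of $\tau$. Even if the inputs do not span, any solution of these equations reproduces the network on their affine hull. Among $m+1$ points, at most $d_0+1$ lie outside the affine hull of the others. So for independent inputs from *any* distribution on the input grid, the recovered network is exact on a fresh input with probability at least $1-\delta-(d_0+1)/(m+1)$.

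## 5 ReLU Networks

A fault at an inactive ReLU neuron makes it output about $\Lambda$. This causes many further faults, and we must show that the resulting answers form no clusters. For this we also perturb the weights.

Consider a fully connected network with hidden widths $d_1,\dots,d_r$ and $d_{r+1}$ outputs. All pairs in consecutive layers count as edges. A hidden neuron is *active* at $x$ if $z_v>0$. It is *stable* if, in addition, $z_v^u>0$ for each of its hidden parents $u$. Put $k=10\log_2\Lambda$.

**Definition 7.**

- An input is *regular* if $|z_v^F|\le B$ for all $v$ and all feasible $F$, and each active hidden $v$ beyond the first layer has an active parent $u$ with $W_{vu}\ne0$ and $z_v^u>0$.
- The inputs *cover* the network if every two hidden neurons in consecutive layers are both stable at some input, and each first-layer neuron is active on an affinely spanning set of the inputs.
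- An execution is *live* if every hidden layer has at least $k$ neurons with output at least $\tau$.

**Theorem 6.** *Consider a ReLU network under the assumptions of Subsection 2.2. Suppose the weights into layers $2,\dots,r+1$ are independent of each other and of the biases, and each is uniform on an arbitrary set of $L\ge2n$ consecutive multiples of $2^{-s}$. Suppose that $\rho=L2^{-s}\le1/2$, that $d_i\ge32k/\rho$ for $2\le i\le r$, and that $d_{r+1}\ge k$.*

*There is an algorithm with the running time of Theorem 1 for which the following implication holds with probability at least $1-\delta$. If the inputs are regular and cover the network, and all executions are live, then the algorithm recovers all weights exactly and all biases within $\tau^2$.*

The fault rates measure $z_v$ itself, so the usual ambiguities of sign and scale do not arise.

## 6 A Lower Bound on the Number of Queries

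The attack waits for double faults. With few inputs, this cannot be avoided.

**Theorem 7.** *Consider tanh networks with one input node, two hidden layers of width $d$ and one output, where $2^S\ge2^s\ge2d$ and $\Lambda\ge8$. The $d^2$ middle weights are independent and uniform in $\{2^{-s},2^{1-s}\}$, the other weights equal $2^{-s}$, and the biases are any known values in $[-1,1]$. An attacker who makes $Q$ adaptive queries among $m$ fixed inputs recovers the weights with probability at most*
$$2^{Cmd\ell-d^2}+CQd^2/\Lambda^2,$$
*where $C$ is an absolute constant.*

If $m\ell\le d/(2C)$ and $d$ is large, constant success probability therefore requires $Q=\Omega(\Lambda^2/d^2)$. With random low-order bias bits, Theorem 1 applies to this family with $m=2$ and $\ell=O(\log\Lambda)$, and uses $\Lambda^2d^{O(1)}$ queries. The bounds thus agree up to a factor $d^{O(1)}$ for all headrooms between a fixed polynomial in $d$ and $2^{\Omega(d)}$.

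## 7 Conclusion and Remarks

We have shown that the rare large errors of local truncation can reveal an entire model, at any depth and without any choice of inputs. Bounded activations and range checks on the input do not prevent this. The fault probability should therefore be treated as a security parameter as well as an accuracy parameter. Fault-free truncation removes the channel, and a superpolynomial headroom makes our attack inefficient.

Our proofs need raw outputs, biases added before truncation, activation protocols with no faults of their own, and weights much shorter than the arithmetic. They also need faults to be rare, as in (3), which excludes the 64-bit example of Subsection 2.1. We leave open full-precision weights, small headroom and label-only answers.

## References

1. Angluin, D., Aspnes, J., Chen, J., Wu, Y.: Learning a circuit by injecting values. J. Comput. Syst. Sci. 75(1) (2009)
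2. Asselineau, R., Derbez, P., Fouque, P., Minaud, B.: Cryptanalytic extraction of deep neural networks with non-linear activations. CRYPTO 2026
3. Ayma, M., Vizár, D., Masinelli, G.: Cryptanalytic extraction of deeper quantized neural networks beyond float64. arXiv:2612.07540 (2026)
4. Biham, E., Shamir, A.: Differential fault analysis of secret key cryptosystems. CRYPTO 1997
5. Breier, J., Jap, D., Hou, X., Bhasin, S., Liu, Y.: SNIFF: Reverse engineering of neural networks with fault attacks. arXiv:2002.11021 (2020)
6. Canales-Martínez, I.A., et al.: Polynomial time cryptanalytic extraction of neural network models. EUROCRYPT 2024
7. Carlini, N., Jagielski, M., Mironov, I.: Cryptanalytic extraction of neural network models. CRYPTO 2020
8. Chen, S., Klivans, A., Meka, R.: Efficiently learning one hidden layer ReLU networks from queries. NeurIPS 2021
9. Daniely, A., Granot, E.: An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. ICLR 2023
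10. Fefferman, C.: Reconstructing a neural net from its output. Rev. Mat. Iberoam. 10(3) (1994)
11. Guo, Q., Johansson, T., Stankovski, P.: A key recovery attack on MDPC with CCA security using decoding errors. ASIACRYPT 2016
12. Harth-Kitzerow, C., Suresh, A., Carle, G.: SoK: Truncation untangled. Proc. Priv. Enhancing Technol. (2025)
13. Ito, A., Miura, T., Todo, Y.: Is the hard-label cryptanalytic model extraction really polynomial? CRYPTO 2026
14. Lehmkuhl, R., Mishra, P., Srinivasan, A., Popa, R.A.: Muse: Secure inference resilient to malicious clients. USENIX Security 2021
15. Li, Z., et al.: On the (in-)security of the shuffling defense in the Transformer secure inference. arXiv:2605.04901 (2026)
16. Liu, H., et al.: Navigating the deep: End-to-end extraction on deep neural networks. EUROCRYPT 2026
17. Mohassel, P., Rindal, P.: ABY3: A mixed protocol framework for machine learning. ACM CCS 2018
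18. Mohassel, P., Zhang, Y.: SecureML: A system for scalable privacy-preserving machine learning. IEEE S&P 2017
19. Tang, J., Chen, Q., Ding, S., Fang, C.: Beyond overparameterization: Provable learning of input-convex multi-layer polynomial networks with active queries. arXiv:2610.04999 (2026)
20. Zhang, W., Zhang, B., Lu, T., Ren, K.: Cryptanalytic extraction of neural networks for privacy-preserving machine learning. Cryptology ePrint Archive, Paper 2026/848
21. Zhou, L., et al.: On probabilistic truncation in privacy-preserving machine learning. AAAI 2025

## A Proofs of Theorems

Averaging (2) over $c$ gives $\tau\le2^{-2s}/(2K)$. In particular,
$$nB2^s\tau\le2^{-10}\delta/m.$$
All numerical comparisons below follow from this and (3).

We often use (2) in the following form. If, for every value of the other biases, an event confines $b_v$ to $j$ intervals of length at most $2\tau$, then the event has probability at most $j/K$. We call such intervals *short*.

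### Proof of Theorem 2

Put $\xi=(\tau2^{-B})^{15r}$. By (3), both $2^{-S}$ and $2e^{-\Lambda}$ are at most $\xi$. Also $4rB^r\xi\le\zeta$.

Fix a feasible $F$. We claim that, as long as the faults of an execution agree with $F$, each pre-activation satisfies $|\tilde z_v-z_v^F|\le\zeta$. We show by induction along the order that a hidden neuron has output error at most $3jB^{j-1}\xi$ if every path ending at it contains at most $j$ hidden neurons.

Given these bounds for its parents, any neuron has pre-activation error at most $3rB^r\xi\le\zeta$. In particular, $|\tilde z_v|\le2B$, and no reduction modulo $\Lambda$ occurs. For a hidden neuron there are two cases.

- If $v\notin F$, its output error is at most $B$ times the largest error of its parents, plus $2\xi$.
- If $v\in F$, then $|z_v^F|>\tau>\zeta$ by genericity, so $\tilde z_v$ and $z_v^F$ have the same sign. By (1), the truncated value has the opposite sign and magnitude at least $\Lambda/2$. The output error is zero for ReLU and at most $2e^{-\Lambda}+2^{-S}\le2\xi$ for tanh.

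This proves the claim. Including the last truncation, an answer of type $F$ has error at most $4rB^r\xi\le\zeta$.

Let $P_F$ be the probability of type $F$, and expand it by the chain rule along the order. By (1), each $v\in F$ contributes a factor within $\zeta/\Lambda$ of $|z_v^F|/\Lambda$. Every other neuron contributes a factor in $[1-2B/\Lambda,1]$. Hence
$$|\Lambda^{|F|}P_F-\mu(F)|\le3B\zeta+8nB^3/\Lambda\le\eta/4.$$
The variance of $\Lambda^{|F|}N_F/N$ is at most $2B^2\Lambda^2/N$. There are at most $n^2$ feasible sets, so by Chebyshev's inequality, item 1 fails with probability at most $32(nB\tau)^2$.

In an execution without a type, consider the first fault that makes the set of faults so far infeasible. The claim applies up to that neuron, and one of the following holds.

- It is the third fault. This happens with probability at most $(2nB/\Lambda)^3$.
- It is at an output. Then the execution is discarded.
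- It is the first or second fault, at a hidden ReLU neuron with ideal pre-activation below $-\tau$. Then the execution is explosive.

By Markov's inequality, the first case occurs more than $T/2$ times with probability at most $32(nB\tau)^3$. The two failure probabilities sum to at most $\delta/(4m)$. ∎

### Proof of Theorem 3

Fix feasible $F\ne F'$. Consider two exact runs. In the first, the outputs of the members of $F$ are pinned to constants in $\{\pm1\}$, and in the second the same is done for $F'$. The ideal runs coincide with one of at most 16 choices of constants. Fix one choice. All pre-activations in both runs lie in $[-B,B]$.

Choose $u\in F\triangle F'$. The set $F\cap F'$ contains at most one neuron, and we delete it from the graph. Since the network is bottleneck-free, an output is still reachable from $u$. Let $u=p_0,p_1,\dots,p_\nu$ be a *longest* path from $u$ to an output in the remaining graph. Then $1\le\nu\le r$. Let $a_j$ be the difference between the pre-activations of $p_j$ in the two runs. It does not depend on $b_{p_j}$.

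Fix $j<\nu$ and all biases except $b_{p_j}$. By maximality of the path, no other parent of $p_{j+1}$ is reachable from $p_j$ in the remaining graph. The deleted neuron is constant in both runs. Therefore
$$a_{j+1}=Wg+c,$$
where $|W|\ge2^{-s}$, $c$ does not depend on $b_{p_j}$, and $g$ is the difference between the two outputs of $p_j$. The neuron $p_j$ is pinned in at most one run.

*Case 1: $p_j$ is pinned in one run.* This includes $j=0$. Up to sign and a constant, $g=\tanh z$, where $z\in[-B,B]$ is $b_{p_j}$ plus a constant. Its derivative is at least $e^{-2B}$. So $|a_{j+1}|\le\gamma$ confines $b_{p_j}$ to an interval of length at most $2\gamma2^se^{2B}\le2\tau$.

*Case 2: $p_j$ is pinned in neither run.* Suppose $|a_j|>\gamma^j$. Now $g=\tanh(z+a_j)-\tanh z$, where $z$ is $b_{p_j}$ plus a constant. On the interval where $z$ and $z+a_j$ both lie in $[-B,B]$,
$$|g'(z)|=\frac{|\sinh a_j\,\sinh(2z+a_j)|}{\cosh^2(z+a_j)\cosh^2z}\ge\gamma^j\,|2z+a_j|\,2^{-6B}.$$
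On each side of the short interval $|z+a_j/2|\le\tau$, the function $g$ is monotone, with $|g'|\ge2\tau\gamma^j2^{-6B}$. On each side, $|a_{j+1}|\le\gamma^{j+1}$ therefore confines $z$ to an interval of length at most $2^s\tau^2\le\tau$. This gives three short intervals in total.

In both cases, the probability that $j+1$ is the first index $i\ge1$ with $|a_i|\le\gamma^i$ is at most $3/K$. Hence $|a_\nu|>\gamma^r$ except with probability $3r/K$. A union bound over at most $n^4/2$ pairs $\{F,F'\}$ and 16 choices of constants completes the proof. ∎

### Proof of Theorem 4

By genericity, $\mu(F)>\tau^2$ for every feasible $F$. Hence $N_F\ge N(\tau^2-\eta/2)/\Lambda^2>T$. Every type therefore occurs, and the points $f^F$ are more than $18\zeta$ apart. Answers of one type are not discarded and lie within $2\zeta$ of each other, so they are all heavy.

A ball of radius $3\zeta$ contains at most $T/2+1\le T$ remaining answers without a type. So each heavy answer is within $2\zeta$ of an answer of some type $F$, and thus within $3\zeta$ of $f^F$. Two heavy answers are at most $6\zeta$ apart if they belong to the same $F$, and more than $12\zeta$ apart otherwise. This gives the bijection.

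The cluster of $F$ has size between $N_F$ and $N_F+T$, so $|\Lambda^{|F|}\pi-\mu(F)|\le\eta$. It follows that $\pi\ge1/2$ if $F=\emptyset$, that $\tau/(2\Lambda)\le\pi\le2B/\Lambda<1/2$ if $|F|=1$, and that $\pi\le2B^2/\Lambda^2<\tau/(2\Lambda)$ if $|F|=2$. The order is therefore correct. ∎

### Proof of Theorem 5

We first prove an elementary fact.

*Claim.* If $g(t)=a_0+a_1t+(a_2+a_3t)e^{-2t}$ with $|a_1|\ge\tau$, then $\{t:|g(t)|\le2\tau^5\}$ is covered by three short intervals.

Either $g$ is affine and nonconstant, or $g''$ has at most one zero. So $\mathbb R$ splits into at most three intervals on which $g$ is monotone, and the set meets each of them in an interval. Suppose one of these contains $[t,t+3\theta]$, where $\theta=2\tau/3$. Let $U$ denote translation by $\theta$. The operator $(U-1)(U-e^{-2\theta})^2$ annihilates $1$, $e^{-2t}$ and $te^{-2t}$, and its coefficients have absolute sum at most 8. Applying it to $g$ at $t$ gives
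$$|a_1|\,\theta\,(1-e^{-2\theta})^2\le16\tau^5.$$
The left side is at least $\tau\theta^3=8\tau^4/27$, a contradiction. This proves the claim.

Now fix $u,v,A,\alpha,\omega$ and the kind of the trial. There are at most $6n^4B2^s$ choices. The formula for $E$ makes sense whether or not the sets are feasible. Write $A=\{p,q\}$ with $p$ before $q$, so that $\mu(A)=|z_p||z_q^p|$.

Let $w$ be the last of $u,v,q$, and fix all biases except $b_w$. We may assume the genericity conditions that do not depend on $b_w$, since otherwise the event is empty. Split the range of $b_w$ into at most four parts according to the signs of $z_w$ and $z_q^p$. It suffices to show that, in each part, the event confines $b_w$ to three short intervals.

*Case 1: $w=q\notin\{u,v\}$.* Only $z_q^p$ depends on $b_w$. So $E$ is affine in $b_w$, with slope of magnitude $|z_p|>\tau$. One short interval suffices.

*Case 2: $w=v\ne q$.* Only $|z_v|$ varies, because $y$ depends on $b_v$ only through the fixed sign $\varepsilon_v$. The slope has magnitude $|z_u|>\tau$, and again one short interval suffices.

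*Case 3: $w=v=q$.* Here $E$ is affine in $b_v$ with slope
$$\alpha\operatorname{sgn}(z_v^p)\,|z_p|-\varepsilon_v|z_u|.$$
If $p\ne u$, its magnitude exceeds $\tau$ by genericity. If $p=u$ and $\alpha\ne\operatorname{sgn}(z_vz_v^u)$, its magnitude is $2|z_u|>\tau$. In both situations, one short interval suffices.

Otherwise $A=\{u,v\}$ and the sign is right, so the label can be wrong only if $u\not\prec v$. Then the trial is blind and $z_v^u=z_v$. Thus $|E|=|z_u||\omega|D(|z_u|)>\tau^3$, and the event does not occur.

*Case 4: $w=u$.* Then $u\not\prec v$, so the trial is blind and $\omega\ne0$. Use $t=|z_u|$ as the variable; it is $\pm b_u$ plus a constant. We have $\alpha\mu(A)=c_0+c_1t$ for constants $c_0,c_1$, where $c_1=0$ if $q\ne u$ and $c_1=\pm|z_p|$ if $q=u$. With $\lambda=c_1-|z_v|$,
$$E=c_0+\lambda t+\omega tD(t).$$

For ReLU, this is a quadratic whose leading coefficient has magnitude at least $2^{-s}\ge\tau$. So $|E|\le\tau^5$ puts $t$ within $\tau^2$ of one of its two complex roots.

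For tanh, $D(t)=2/(1+e^{-2t})$, and
$$(1+e^{-2t})E=c_0+(\lambda+2\omega)t+(c_0+\lambda t)e^{-2t}.$$
We check that $|\lambda+2\omega|>\tau$. If $c_1=0$ or $p\ne v$, this follows from genericity, because $2\omega\in\Gamma$. Otherwise $\lambda+2\omega$ equals $2\omega$ or $2(\omega-|z_v|)$, and both exceed $\tau$ in absolute value. Since $1+e^{-2t}\le2$ for $t\ge0$, the claim gives three short intervals.

Each choice therefore contributes at most $12/K$. ∎

### Proof of Theorem 1

Consider tanh first. Genericity and the conclusions of Theorems 2, 3 and 5 hold at all $m$ inputs, except with probability at most
$$\frac{m\,(3n^2+24n^5+72n^4B2^s)}{K}+\frac\delta4\le\frac\delta2.$$
Assume they hold. Since $\gamma^r>22\zeta$, Theorem 4 applies at every input.

*Accuracy of the trials.* If $A=\{u,p\}$ has been correctly labeled, then $\alpha\hat\mu(A)/\hat z_u$ estimates $\varepsilon_pz_p^u$ within $(\eta+B\eta)/\hat z_u\le4B\eta/\tau$. So if all earlier pairs were processed correctly, $y_{vu}$ is estimated within $5B^2\eta/\tau$. The bracket in the definition of $E$ has magnitude at most $5B^2$ and is estimated within $7B^2\eta/\tau$. Hence $E$ is estimated within
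$$20B^3\eta/\tau\le\tau^5/4.\tag{6}$$
Carrying out the arithmetic with $O(\log(1/\tau))$ bits adds at most $\tau^5/4$. A trial with $E=0$ is therefore accepted. An accepted trial has $|E|\le\tau^5$, so it is correctly labeled.

*Wiring and weights.* Step 1 of Algorithm 2 records only pairs with $u\prec v$. If $u\prec v$ and no neuron lies between them, then $y_{vu}=0$ and $W'_{vu}\ne0$. By (5), some blind trial has $E=0$, so this pair is recorded. The transitive closure is thus exactly $\prec$.

In step 2, if $u\prec p\prec v$, then $(u,p)$ and $(p,v)$ are processed before $(u,v)$. By induction and (5), exactly one informed trial is accepted for each pair, and it has $\omega=W'_{vu}$.

In step 3, $y_{ou}$ can be summed over all hidden $p$ with $u\prec p$, and the weights $W'_{op}$ of these neurons are already known. Since $D\ge1$, the error before rounding is at most $6\zeta+5B^2\eta/\tau+B\eta<2^{-s-1}$. So $W'_{ou}$ is exact.

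As tanh is odd, the $W'_{vu}$ are the weights of the network in which each hidden neuron $v$ is multiplied by $\varepsilon_v$. This proves item 1.

*Linking the inputs.* Each offset is estimated within $2B\eta\le\tau^2$. Take a hidden neuron $v$ named at $x_1$, a hidden neuron $u$ named at $x_i$, and a sign $\alpha$. If $u=v$ and $\alpha=\varepsilon_v(x_1)\varepsilon_v(x_i)$, then
$$\beta_v(x_1)-\alpha\beta_u(x_i)=\varepsilon_v(x_1)\,W_v^{\rm in}(x_1-x_i)\in\Gamma.$$
In every other case, the left side is congruent modulo $\Gamma$ to $\pm b_v\pm b_u$ with $u\ne v$, or to $\pm2b_v$. It is then more than $\tau$ away from $\Gamma$.

The attacker can therefore find the matching and the signs. Rounding to $\Gamma$ gives the right side exactly. The same equations hold for the outputs, which need no matching. If the inputs affinely span, exact linear algebra yields $\varepsilon_v(x_1)W_v^{\rm in}$. The offset $\beta_v(x_1)$ then gives $\varepsilon_v(x_1)b_v$ within $\tau^2$. This proves item 2.

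For each input, the algorithm makes $O(N^2)$ distance comparisons and runs $O(n^4B2^s)$ trials. Since $n,B,2^s\le N$, the running time is as stated.

*Sigmoid.* We have $\operatorname{sigmoid}(z)=(1+\tanh(z/2))/2$. Replace each pre-activation $z$ by $z/2$ and each hidden output $h$ by $2h-1$. This gives a tanh network on the same graph, with weights in $2^{-s-2}\mathbb Z$ and the same bound $B$. Its biases are $b_v/2$ plus constants, and they satisfy (2) with $(s+2,\tau/2,K/8)$. Its executions satisfy (1) with headroom $\Lambda/2$, and all evaluation errors are at most $2^{1-S}$. The proofs above use no other property of an execution. ∎

### Proof of Theorem 6

Fix an ordered pair of distinct executions on the same input. Let $a_i$ be the distance between their output vectors at layer $i$. We show that each of the following statements fails with probability at most $2^{-k}$, for each fixed $i$.

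- **(a)** For $2\le i\le r+1$: if the first execution is live and $a_{i-1}\ge\tau^{r+1}$, then $a_i\ge\tau\min(a_{i-1},1)$.
- **(b)** For $2\le i\le r$: if a neuron of layer $i-1$ outputs at least $\Lambda/2$ in the first execution, then $a_i\ge1$.
- **(c)** If a neuron of layer $r$ outputs at least $\Lambda/2$ in the first execution, then that execution is discarded.

In each case, condition on the biases and on the weights and masks of the layers before layer $i$, with $i=r+1$ in (c). All hidden outputs lie in $[0,\Lambda)$.

*Proof of (a).* Let $u$ be a neuron at which the distance $a=a_{i-1}$ is attained. Call a neuron $v$ of layer $i$ *tied* if its two pre-activations are at distance less than $2^{-s}a/2$ modulo $\Lambda$. Replacing $W_{vu}$ by another of its $L$ values changes their difference by an amount between $2^{-s}a$ and $\Lambda/2$. So, given the rest of the row, at most one value makes $v$ tied. The rows are independent, and hence $k$ or more neurons are tied with probability at most $(n/L)^k\le2^{-k}$.

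Otherwise, choose an untied $v$. If the layer is hidden, use liveness to choose one whose output in the first execution is at least $\tau$. If $v$ is hidden and outputs zero in the second execution, then $a_i\ge\tau$. In all other cases, both outputs agree with the pre-activations modulo $\Lambda$ up to $2^{-S}$. Then $a_i\ge2^{-s}a/2-2^{1-S}\ge\tau a$.

*Proof of (b).* Let $u$ output at least $\Lambda/2$ in the first execution. As $W_{vu}$ varies, $\tilde z_v$ in that execution takes $L$ values whose pairwise distances modulo $\Lambda$ are at least $2^{-s}\Lambda/2$. At most $1+L/4\le L/2$ of them lie within $\rho\Lambda/16$ of zero.

For each of the other values, the fault probability at $v$ lies in $[\rho/16,1/2]$. One of the two outcomes gives output $0$, and the other gives an output of at least $2$. The mask of the first execution is independent of the second execution. Hence the two outputs of $v$ differ by at least $1$ with probability at least $\rho/32$. These events are independent over $v$, and $(1-\rho/32)^{d_i}\le2^{-k}$.

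*Proof of (c).* The spacing $2^{-s}\Lambda/2$ exceeds $4B+2$. So for each output, at most one of the $L$ values puts its pre-activation within $2B+1$ of $\Lambda\mathbb Z$. All outputs stay in range with probability at most $L^{-k}$.

*Clusters.* Since $N\le\Lambda^4$, statements (a)–(c) hold for all pairs and inputs, except with probability $2rmN^2\Lambda^{-10}\le\delta/4$. Conditionally on the weights, genericity and the conclusion of Theorem 5 hold at all inputs, and the conclusions of Theorem 2 hold at all regular inputs, except with probability $\delta/2$. Assume all of this, together with the hypotheses of the implication.

Take executions of types $F\ne F'$. In the first layer where these sets differ, let $v$ belong to exactly one of them. Then $z_v^F=z_v^{F'}>\tau$, so the two outputs of $v$ differ by at least $\tau-2\zeta\ge\tau^2$. By (a), the answers differ by at least $\tau^{r+2}>20\zeta$.

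By (c), (b) and (a), an explosive answer that is not discarded is at least $\tau^r>20\zeta$ from every other answer. Theorem 4 therefore applies at every input.

*Decoding.* The clusters of order one name the active neurons. We use only trials with $y=0$, for which the bound (6) remains valid.

An accepted blind trial records an arc to a later layer. By regularity and (5), each active neuron beyond the first layer receives an arc from the preceding layer. Its layer is therefore the number of neurons on a longest recorded path ending at it.

For active $u,v$ in consecutive layers, $y_{vu}=0$. An informed trial is accepted for this pair exactly when $\{u,v\}$ is feasible, and it then returns $W_{vu}$. Thus the attacker learns which neurons are stable, together with all their weights from active parents.

For stable $v$, the number $z_v-\sum_{u\text{ active}}W_{vu}z_u$ is known within $\tau^2$. It equals $b_v+W_v^{\rm in}x$ in the first layer and $b_v$ in later layers. As in the proof of Theorem 1, these offsets match the stable neurons across inputs. Since the inputs cover the network, we obtain all weights between hidden layers, all input weights and all hidden biases.

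Finally, for active $u$ in layer $r$, we have $W_{ou}=(f_o-f_o^u)/z_u$. The estimate has error at most $2(6\zeta+B\eta)/\tau<2^{-s-1}$, so rounding makes it exact. Every neuron of layer $r$ is stable at some input, so all output weights are found and matched. At any input, $b_o=f_o-\sum_{u\text{ active}}W_{ou}z_u$ is then known within $\tau^2$. ∎

### Proof of Theorem 7

Here $n=2d+1$, and every pre-activation in every execution has magnitude at most 2. By (1), two or more faults occur with probability at most $(2n/\Lambda)^2$.

Fix the weights and an input. The executions with at most one fault fall into at most $2n+1$ classes, according to the location of the fault and the sign of the faulted value. Within a class, the same shifts by $\pm\Lambda$ are applied at the same neurons. Each of the three layers is then a 2-Lipschitz map evaluated with error at most $2^{1-S}$. The answers in one class therefore lie in an interval of length $O(2^{-S})$. In total, these executions produce only $O(n)$ ring elements.

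Write down these elements and their probabilities, rounded down to multiples of $M^{-2}$, and give the remaining probability to a dummy answer. This description has $O(n\ell)$ bits. The distribution it describes is within total variation distance $O(n^2/\Lambda^2)$ of the true one. So $O(md\ell)$ bits suffice to simulate all $Q$ queries with total error $O(Qd^2/\Lambda^2)$.

The middle weights form a uniform string of $d^2$ bits. Up to symmetry, one guess is correct for at most $2^{2d}(2d)!=2^{O(d\ell)}$ such strings, since $\ell\ge\log_2(2d)$. An attacker who is given $O(md\ell)$ bits about the string therefore succeeds with probability at most $2^{O(md\ell)-d^2}$. Adding the simulation error proves the theorem. ∎
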